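\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\def\1{\mathds 1}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\cX{\mathcal X}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\KL{\textup{KL}}
\def\err{\textup{err}}
\def\klo{\underline\kappa}
\def\khi{\overline\kappa}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\title{A Sharp Tail Threshold for Uniqueness, Convergence, and Consistency
in Multimarginal Entropic Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic transport among $k$ distributions rescales a kernel $e^{-c}$ until it has
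prescribed marginals. This paper determines how heavy the tail of the cost $c$ may be
before the method breaks down. A solution exists for every positive integrable kernel.
If $c$ exceeds $t$ with probability $o(1/t)$ under the product of the marginals, then the
solution is unique, Sinkhorn's algorithm converges to it in total variation, and (for
nonnegative costs) solutions computed from samples are consistent. No continuity or finite
optimal value is needed. For every $k\geq 3$ the condition is sharp: given any $\kappa>0$,
each of the three conclusions fails for some Lipschitz cost whose tail is at most
$\kappa/t$.
\end{abstract}

\section{Introduction}

To couple $k$ probability distributions at low cost $c$, start from the kernel $e^{-c}$ and
multiply it by a function of each coordinate so that all $k$ marginals come out right. The
equations for these functions form the \emph{Schr\"odinger system}. Solving them one at a
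time is \emph{Sinkhorn's algorithm}, also called iterative proportional fitting. With two
marginals this is the usual way to compute transport plans in machine learning
\citep{cuturi}. With more, it computes Wasserstein barycenters and joint matchings of
several datasets \citep{agueh_carlier,benamou}.

On finite spaces the system has exactly one solution and the algorithm finds it
\citep{csiszar}. Since data are samples from a population, three questions remain. Does
the population system have a unique solution? Does the algorithm converge to it? Do the
sample solutions? The second question goes back to \citet{ireland_kullback}.
\citet{ruschendorf} records the conjecture that convergence holds in general, and proves it
for two marginals under regularity conditions.

Later work divides according to the number of marginals. For two marginals, the hypotheses
have been weakened step by step. Convergence in total variation holds for continuous costs
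with an exponential moment \citep{nutz_wiesel}, rates are available under related
conditions \citep{ghosal_nutz}, and a recent preprint treats integrable costs
\citep{integrable}. For continuous costs on Euclidean spaces, existence, uniqueness, and
weak stability need no integrability at all \citep{gnb}.

For three or more marginals, the general theory rests on bounded costs. In that case the
system is well posed \citep{carlier_laborde}, and the algorithm converges
\citep{dimarino_gerolin}, in fact linearly \citep{carlier}. Stability of the entropic
minimizer is known for some unbounded costs, under regularity and moment conditions
(\citealp{eckstein_nutz}; \citealp[Remark 3.4]{ghosal_nutz}). These results leave open
whether a growth condition is really needed, as the two-marginal case suggests it is not,
and if so, which one.

This paper shows that a condition is needed, and identifies it. The same condition governs
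all three questions, and it is the one from Feller's weak law of large numbers:
$t\Pr[c>t]\to0$.

\subsection{Contribution}

The results hold for any number of marginals, on arbitrary probability spaces.
\begin{description}
\item[Existence, always.] The Schr\"odinger system is solvable for every positive
integrable kernel. The classical variational construction
\citep{csiszar,ruschendorf_thomsen} requires a coupling of finite entropy; here there may
be none.

\item[Good behavior below the threshold.] If the tail of the cost is $o(1/t)$, then the
solution is unique, Sinkhorn's algorithm converges to it, and sample solutions are
consistent. This covers every nonnegative integrable cost, for instance the barycenter cost
with finite second moments, and also some problems whose optimal value is infinite.

\item[Failure at the threshold.] With three Cauchy marginals and Lipschitz costs of
arbitrarily small slope, the system can have several solutions, Sinkhorn's algorithm can
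oscillate between them forever, and sample solutions can remain random in the limit.
\end{description}

The main limitation is that the cost must be finite, so hard constraints on the support
are excluded. Also, the threshold is sharp as a condition on the tail of the cost;
particular problems with heavier tails can still behave well.

\subsection{Outline}

After the definitions in Section~\ref{sec:notation}, the counterexamples come first, in
Section~\ref{sec:counter}. They rest on an observation of \citet{simons}: the mean of a sum
of three random variables is not determined by their marginals. \citet{puccetti} worked
this out for Cauchy variables.

Consequently, the logarithms of the scaling functions cannot be integrated term by term,
as the usual duality arguments require. Section~\ref{sec:bounded} instead splits the space
into a region where they are bounded and a remainder where only the probability is
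controlled. (\citet{telgarsky} handles the unbounded iterates of linear classification with
a split of this kind.) This gives existence, stability, and uniqueness.

Section~\ref{sec:sinkhorn} treats Sinkhorn's algorithm, with the size of the bounded region
tied to the number of iterations. The distance travelled by the iterates is charged to
their progress, as in analyses of boosting \citep{zhang_yu,mrs}.
Section~\ref{sec:consistency} derives consistency from stability. Proofs are collected in
the appendices.

\section{Notation}
\label{sec:notation}

\begin{definition}
Let $(\cX_i,\mu_i)$, $i=1,\ldots,k$, be probability spaces with $k\geq2$, and let
$(\cX,\mu)$ be their product. A \emph{cost} is a measurable $c:\cX\to\R$ with
$\int e^{-c}d\mu\leq1$. The pair $(c,\mu)$ is called a \emph{problem}.
\end{definition}

Every nonnegative function is a cost, and any $c$ with $e^{-c}$ integrable becomes one
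after adding a constant. The regularization parameter is absorbed into $c$.

The $i$th marginal of a measure $Q$ on $\cX$ is $Q^{(i)}$, and the density of $Q$ with
respect to $\mu$ is the lowercase letter $q$. A \emph{coupling} has $Q^{(i)}=\mu_i$ for all
$i$. Functions on $\cX_i$ are also regarded as functions on $\cX$. Write
$z^\pm:=\max\{\pm z,0\}$, let $\KL$ denote relative entropy, and set
\[
\|Q-Q'\|:=\sup_A|Q(A)-Q'(A)|,\qquad h(Q,Q')^2:=\int(\sqrt{dQ}-\sqrt{dQ'})^2 .
\]
The Hellinger distance $h$ dominates the total variation distance $\|\cdot\|$, and does not
increase on passing to marginals.

\begin{definition}
A \emph{scaling} is a probability measure $Q$ with density
\[
q(x)=\exp\Big(\sum_{i=1}^k\varphi_i(x_i)-c(x)\Big)
\]
for measurable $\varphi_i:\cX_i\to\R$, called its \emph{potentials}. Its error is
$\err(Q):=\max_i\|Q^{(i)}-\mu_i\|$. A \emph{solution} is a scaling with zero error.
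\end{definition}

Adding a function of one coordinate to $c$ does not change the scalings or the solutions.
It can change the starting point of the algorithm.

\begin{definition}
The \emph{Sinkhorn iterates} start from $dQ_0\propto e^{-c}d\mu$. Step $n\geq1$ takes the
coordinate $i\equiv n \pmod k$ and sets
\[
\rho_n:=dQ_{n-1}^{(i)}/d\mu_i,\qquad u_n:=-\ln\rho_n,\qquad dQ_n:=e^{u_n}dQ_{n-1}.
\]
Steps $k(j-1)+1,\ldots,kj$ form the $j$th \emph{sweep}.
\end{definition}

A scaling is a probability measure equivalent to $\mu$. Thus $0<\rho_n<\infty$ almost
everywhere, and every $Q_n$ is a scaling. When $c$ is bounded below, the entropic transport
objective is
\[
F_c(P):=\int c\,dP+\KL(P\,|\,\mu),
\]
which differs from $\KL(P\,|\,Q_0)$ by a constant.

\begin{definition}
The \emph{tail constants} of a problem are
\[
\klo:=\liminf_{t\to\infty}t\,\mu[c>t],\qquad\qquad
\khi:=\limsup_{t\to\infty}t\,\mu[c>t].
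\]
\end{definition}

Both vanish if $c$ is integrable. They also vanish for some nonintegrable tails, such as
$1/(t\ln t)$.

\section{Three counterexamples}
\label{sec:counter}

With two marginals, uniqueness needs no hypothesis. If $Q$ and $Q'$ are solutions and
$\ln(q/q')=a_1(x_1)+a_2(x_2)$, then the bounded function $\arctan a_1+\arctan a_2$ has the
sign of $q-q'$ and integrates to zero against $Q-Q'$, so $Q=Q'$. A third marginal changes
the picture.

\begin{theorem}
\label{thm:counter}
Let $k=3$, let each $\mu_i$ be the standard Cauchy distribution on $\R$, and write
$s:=x_1+x_2+x_3$. The following hold for every $L>0$.
\begin{enumerate}
\item The cost $L|s|$, whose tail is at most $2L/t$, has two distinct solutions $Q_+$ and
$Q_-$. The cost $Ls^2$ also has two distinct solutions.
\item There is a nonnegative Lipschitz cost, with tail at most $90L/t$, whose Sinkhorn
iterates have both $Q_+$ and $Q_-$ as total variation limit points. In particular, they do
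not converge weakly.
\item Draw $m$ independent points from each marginal, and let $\widehat Q_m$ be the
solution for the cost $L|s|$ and the empirical marginals. Every weak neighborhood $\cU$ of
$Q_+$, or of $Q_-$, satisfies $\liminf_m\Pr[\widehat Q_m\in\cU]>0$. In particular,
$\widehat Q_m$ does not converge weakly in probability to any fixed measure.
\end{enumerate}
\end{theorem}

The examples extend to $k>3$ by adding coordinates which the cost ignores. Since $L$ is
arbitrary, no bound of the form $\mu[c>t]\leq\kappa/t$ excludes them.

The mechanism is as follows. The costs $L|s|-Ls$ and $L|s|+Ls$ differ by a sum of functions
of single coordinates, so they have the same solutions. If the marginals had means, then
$\int s\,dP$ would be constant over couplings, and the two costs would have the same
minimizer. With Cauchy marginals, some couplings give $s$ a positive mean and others a
negative mean. The two minimizers then differ, and both are solutions. A cost which
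alternates between the two forms on ever larger scales pulls the algorithm back and forth.

Nonuniqueness also occurs for the barycenter cost $\sum_{i<j}\|y_i-y_j\|_2^2$ in the plane.
Take unit vectors $v_1,v_2,v_3$ at mutual angles of $120^\circ$, and let $y_i=x_iv_i$ with
$x_i$ Cauchy. The cost equals $\frac12s^2+\frac32\sum_ix_i^2$, so the first item applies at
every level of regularization.

\section{Bounded regions}
\label{sec:bounded}

The positive results start from the fact that the potentials of an accurate scaling have
tails comparable to that of the cost. To state it, the additive constants must be fixed.

\begin{definition}
Let $\beta:=1/(4k)$. Potentials are \emph{normalized} if some $r\in\R$ satisfies
$\mu_i[\varphi_i>r]\leq\beta\leq\mu_i[\varphi_i\geq r]$ for all $i$. For $t>0$, set
\[
\tau(t):=\mu[c>t]+e^{-t}.
\]
\end{definition}

Any potentials can be normalized by adding constants which sum to zero.

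\begin{lemma}
\label{lem:bounded}
Let $Q$ be a scaling with normalized potentials and $\err(Q)\leq\delta\leq\beta$. If
$\tau(t)<\beta^k$, then for every $i$,
\[
\mu_i\big[|\varphi_i|>3kt\big]\leq k\delta+(4k)^k\tau(t).
\]
\end{lemma}

Since $\tau(t)\to0$ for every problem, the lemma gives tightness with no assumption on the
tail. This is enough for existence.

\begin{theorem}
\label{thm:existence}
Let any problem be given.
\begin{enumerate}
\item Every sequence of scalings whose errors tend to zero has a subsequence converging in
total variation to a solution.
\item A solution exists.
\end{enumerate}
\end{theorem}

To compare two scalings, cut off their potentials at level $3kt$ and integrate. The
discarded region has probability of order $\delta+\tau(t)$, and the integrand there is of
order $t$. The product of these two quantities is the source of the threshold.

\begin{theorem}
\label{thm:stability}
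For any problem, any scalings $Q,Q'$ with errors at most $\delta$, and any $t\geq1$,
\[
h(Q,Q')^2\leq12k^3\,t\,\big(k\delta+(4k)^k\tau(t)\big).
\]
\end{theorem}

Now take $Q'$ to be a solution, let $\delta\to0$, and then let $t\to\infty$ along a
sequence with $t\tau(t)\to\klo$.

\begin{corollary}
\label{cor:unique}
If $\klo=0$, there is exactly one solution $\bar Q$. Every sequence of scalings whose
errors tend to zero, however it was computed, converges to $\bar Q$ in total variation.
\end{corollary}

\section{Convergence of Sinkhorn's algorithm}
\label{sec:sinkhorn}

Corollary~\ref{cor:unique} does not yet apply to the algorithm. With three marginals a step
can increase the error, and without a finite optimal value the usual argument that the
errors tend to zero is unavailable.

\begin{theorem}
\label{thm:sinkhorn}
For any problem and any solution $\bar Q$, the Sinkhorn iterates satisfy
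\[
\limsup_{n\to\infty}h(Q_n,\bar Q)^2\leq243k^5(4k)^k\,\khi .
\]
In particular, if $\khi=0$, they converge in total variation to the unique solution.
\end{theorem}

This is a consequence of the following comparison with an arbitrary scaling.

\begin{lemma}
\label{lem:compare}
Let $\bar P$ be a coupling, and let $Q'$ be a scaling whose potentials satisfy
$\limsup_{t\to\infty}t\,\mu_i[\varphi_i>t]<\kappa$ for every $i$. Then
\[
\limsup_{n\to\infty}h(Q_n,\bar P)^2\leq\KL(\bar P\,|\,Q')+81k^4\kappa .
\]
\end{lemma}

To analyze $N$ sweeps, the proof restricts $\bar P$ to the region where the potentials of
$Q'$ are at most about $N$. The missing mass is $O(\kappa/N)$, and it can undo only that
much progress in each step, hence $O(\kappa)$ in total. The initial gap can be of order
$\kappa\ln N$. The main work is to show that all but $O(\kappa)$ of it is gone after $N$
sweeps.

The counterexamples lie above the threshold, and their construction needs to know which
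solution the algorithm selects when the optimal value is finite. The lemma supplies this
as well.

\begin{proposition}
\label{prop:minimizer}
Suppose the $\sigma$-algebras are countably generated, $c$ is bounded below, and $F_c$ is
finite at some coupling. Then $F_c$ has a unique minimizer among couplings. This minimizer
is a solution, and the Sinkhorn iterates converge to it in total variation.
\end{proposition}

\section{Consistency}
\label{sec:consistency}

\begin{definition}
Draw $m$ points from each $\mu_i$, all independently, and let $\widehat\mu_i$ be the
empirical measures. The \emph{empirical problem} is $(c,\widehat\mu)$, where
$\widehat\mu:=\widehat\mu_1\otimes\cdots\otimes\widehat\mu_k$.
\end{definition}

The bound in Theorem~\ref{thm:stability} depends on the problem only through $k$ and the
single number $\mu[c>t]$. It therefore transfers to the empirical problem, even when $c$ is
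merely measurable.

\begin{theorem}
\label{thm:consistency}
Suppose $c\geq0$ and $\klo=0$, and let $\bar Q$ be the solution. Let $\widehat Q_m$ be any
scalings of the empirical problems whose errors tend to zero in probability. Then for every
bounded measurable $f:\cX\to\R$,
\[
\int f\,d\widehat Q_m\to\int f\,d\bar Q\qquad\text{in probability.}
\]
\end{theorem}

Together with Theorem~\ref{thm:counter}, this answers the three questions of the
introduction for every $k\geq3$. A tail of $o(1/t)$ suffices for each, and a tail of
$\kappa/t$ suffices for none.

\begin{thebibliography}{99}
\small
\bibitem[Agueh and Carlier(2011)]{agueh_carlier}
M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 2011.

\bibitem[Altschuler et~al.(2017)]{awr}
J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for
optimal transport via Sinkhorn iteration. In \emph{NIPS}, 2017.

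\bibitem[arXiv:2612.50181(2026)]{integrable}
Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn
algorithm. Preprint, arXiv:2612.50181.

\bibitem[Benamou et~al.(2015)]{benamou}
J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e. Iterative Bregman
projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 2015.

\bibitem[Carlier(2022)]{carlier}
G.~Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm.
\emph{SIAM J. Optim.}, 2022.

\bibitem[Carlier et~al.(2017)]{cdps}
G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer. Convergence of entropic schemes for
optimal transport and gradient flows. \emph{SIAM J. Math. Anal.}, 2017.

\bibitem[Carlier and Laborde(2020)]{carlier_laborde}
G.~Carlier and M.~Laborde. A differential approach to the multi-marginal Schr\"odinger
system. \emph{SIAM J. Math. Anal.}, 2020.

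\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization
problems. \emph{Ann. Probab.}, 1975.

\bibitem[Cuturi(2013)]{cuturi}
M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport.
In \emph{NIPS}, 2013.

\bibitem[Di~Marino and Gerolin(2020)]{dimarino_gerolin}
S.~Di~Marino and A.~Gerolin. An optimal transport approach for the Schr\"odinger bridge
problem and convergence of Sinkhorn algorithm. \emph{J. Sci. Comput.}, 2020.

\bibitem[Eckstein and Nutz(2022)]{eckstein_nutz}
S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and
convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 2022.

\bibitem[Ghosal and Nutz(2022)]{ghosal_nutz}
P.~Ghosal and M.~Nutz. On the convergence rate of Sinkhorn's algorithm.
arXiv:2212.06000, 2022.

\bibitem[Ghosal et~al.(2022)]{gnb}
P.~Ghosal, M.~Nutz, and E.~Bernton. Stability of entropic optimal transport and
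Schr\"odinger bridges. \emph{J. Funct. Anal.}, 2022.

\bibitem[Ireland and Kullback(1968)]{ireland_kullback}
C.~T. Ireland and S.~Kullback. Contingency tables with given marginals.
\emph{Biometrika}, 1968.

\bibitem[Mukherjee et~al.(2013)]{mrs}
I.~Mukherjee, C.~Rudin, and R.~E. Schapire. The rate of convergence of AdaBoost.
\emph{JMLR}, 2013.

\bibitem[Nutz and Wiesel(2023)]{nutz_wiesel}
M.~Nutz and J.~Wiesel. Stability of Schr\"odinger potentials and convergence of Sinkhorn's
algorithm. \emph{Ann. Probab.}, 2023.

\bibitem[Puccetti et~al.(2019)]{puccetti}
G.~Puccetti, P.~Rigo, B.~Wang, and R.~Wang. Centers of probability measures without the
mean. \emph{J. Theoret. Probab.}, 2019.

\bibitem[Rigollet and Stromme(2025)]{rigollet_stromme}
P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport.
\emph{Ann. Statist.}, 2025.

\bibitem[R\"uschendorf(1995)]{ruschendorf}
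L.~R\"uschendorf. Convergence of the iterative proportional fitting procedure.
\emph{Ann. Statist.}, 1995.

\bibitem[R\"uschendorf and Thomsen(1993)]{ruschendorf_thomsen}
L.~R\"uschendorf and W.~Thomsen. Note on the Schr\"odinger equation and $I$-projections.
\emph{Statist. Probab. Lett.}, 1993.

\bibitem[Simons(1977)]{simons}
G.~Simons. An unexpected expectation. \emph{Ann. Probab.}, 1977.

\bibitem[Telgarsky(2012)]{telgarsky}
M.~Telgarsky. Statistical consistency of finite-dimensional unregularized linear
classification. arXiv:1206.3072, 2012.

\bibitem[Zhang and Yu(2005)]{zhang_yu}
T.~Zhang and B.~Yu. Boosting with early stopping: convergence and consistency.
\emph{Ann. Statist.}, 2005.
\end{thebibliography}

\clearpage
\appendix

\section{Technical preliminaries}

A \emph{partial coupling with defect $\epsilon$} is a measure $P$ on $\cX$ of mass
$1-\epsilon$ with $P^{(i)}\leq\mu_i$ for all $i$. Its marginal densities
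$w_i:=dP^{(i)}/d\mu_i$ lie in $[0,1]$ and satisfy $\int(1-w_i)d\mu_i=\epsilon$.

\begin{lemma}
\label{lem:step}
Let $P$ be a partial coupling with defect $\epsilon$, and set
$D_n:=\int u_n\,dP+2\epsilon$. Then
\[
D_n\geq\max\Big\{\epsilon,\ \ h(Q_n,Q_{n-1})^2,\ \ \tfrac12\|u_n^-\|_{L^2(P)}^2\Big\}.
\]
Moreover, for every coordinate $i$ and sweep $j$,
\begin{equation}
\label{eq:sweep}
h(Q_{kj}^{(i)},\mu_i)^2\leq k\sum_{n\in\textup{sweep }j}h(Q_n,Q_{n-1})^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $u_n^-\leq\rho_n$, the integral defining $D_n$ exists in $(-\infty,\infty]$. Let $i$
be the coordinate of step $n$, and let $\omega(u):=e^{-u}-1+u$, so that
$u_n=\omega(u_n)+1-\rho_n$. Because $\int\rho_nd\mu_i=1$,
\[
D_n=\int\omega(u_n)w_i\,d\mu_i+\int(1+\rho_n)(1-w_i)\,d\mu_i .
\]
The second integral is at least $\epsilon$, and $\omega(u)\geq(u^-)^2/2$. Both
$\omega(u_n)$ and $1+\rho_n$ are at least $(1-\sqrt{\rho_n})^2$, whose $\mu_i$-integral is
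$h(Q_n,Q_{n-1})^2$. This gives the three bounds. For \eqref{eq:sweep}, marginal $i$ is exact
at one step of the sweep; apply the triangle and Cauchy--Schwarz inequalities.
\end{proof}

The next lemma trims a scaling until its marginals lie below those of $P$. The trimming
resembles the first stage of the rounding procedure of \citet{awr}, but the loss must be
measured in $L^2$.

\begin{lemma}
\label{lem:trim}
Let $P$ be a partial coupling with defect $\epsilon$, and let $Q$ be a scaling with
$h(Q^{(i)},\mu_i)\leq\eta$ for all $i$. There are a measure $\widetilde Q\leq Q$ and
functions $f_i:\cX_i\to[0,1]$ such that $d\widetilde Q^{(i)}=(1-f_i)\,dP^{(i)}$ and
\[
\max\big\{\|f_i\|_{L^2(P)},\ 1-\widetilde Q(\cX)\big\}\leq2k(\eta+\sqrt\epsilon).
\]
\end{lemma}

\begin{proof}
Let $v_i:=dQ^{(i)}/d\mu_i$, $\theta_i:=\min\{1,w_i/v_i\}$, and
$d\widetilde Q:=\prod_i\theta_i\,dQ$. The marginal densities $\tilde v_i$ of $\widetilde Q$
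satisfy $\tilde v_i\leq\min\{v_i,w_i\}$ and
\[
1-\tilde v_i=\big(1-\min\{v_i,w_i\}\big)
+\min\{v_i,w_i\}\;\E_Q\Big[1-\prod_{l\neq i}\theta_l\,\Big|\,x_i\Big].
\]
The first term is at most $2|1-\sqrt{v_i}|+(1-w_i)$, so its $L^2(\mu_i)$ norm is at most
$2\eta+\sqrt\epsilon$. Since $\min\{v_i,w_i\}^2\leq v_i$, Jensen's inequality bounds the
$L^2(\mu_i)$ norm of the second term by $\sum_{l\neq i}\|1-\theta_l\|_{L^2(Q)}$. Here
\[
\|1-\theta_l\|_{L^2(Q)}^2=\int\frac{((v_l-w_l)^+)^2}{v_l}d\mu_l
\leq4\int(\sqrt{v_l}-\sqrt{w_l})^2d\mu_l\leq4(\eta+\sqrt\epsilon)^2,
\]
using $(1-\sqrt{w_l})^2\leq1-w_l$. Hence
$\|1-\tilde v_i\|_{L^2(\mu_i)}\leq2k(\eta+\sqrt\epsilon)$, which also bounds
$1-\widetilde Q(\cX)$. Set $f_i:=1-\tilde v_i/w_i$ where $w_i>0$, and $f_i:=0$ elsewhere.
Then $0\leq f_i\leq1-\tilde v_i$, and the result follows from $P^{(i)}\leq\mu_i$.
\end{proof}

\begin{lemma}
\label{lem:recursion}
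Let $U_0\geq\cdots\geq U_N\geq0$ and $\Delta_j:=U_{j-1}-U_j$. Suppose $A\geq1$ and
\[
U_j\leq A\Big(j\Delta_j+\sqrt{\Delta_j}\sum_{l\leq j}\sqrt{\Delta_l}\Big)+r_j,
\qquad j=1,\ldots,N.
\]
Then, with $\alpha:=1/(5A)$,
\[
N^\alpha U_N\leq U_0+\alpha\sum_{j=1}^Nj^{\alpha-1}r_j .
\]
\end{lemma}

\begin{proof}
Multiply the $j$th hypothesis by $\alpha j^{\alpha-1}$ and sum over $j$. Write
$S:=\sum_ll^\alpha\Delta_l$. Since $U_j=U_N+\sum_{l>j}\Delta_l$ and
$\alpha\sum_{j<l}j^{\alpha-1}\geq l^\alpha-1$, the left side is at least
\[
(N^\alpha-1)U_N+\sum_l(l^\alpha-1)\Delta_l=N^\alpha U_N-U_0+S .
\]
For the right side, use
$2\sqrt{\Delta_j\Delta_l}\leq\Delta_j\sqrt{j/l}+\Delta_l\sqrt{l/j}$. As $\alpha\leq1/4$,
\[
\sum_{l\leq j}\sqrt{j/l}\leq2j
\qquad\text{and}\qquad
\sum_{j\geq l}j^{\alpha-3/2}\leq5l^{\alpha-1/2}.
\]
The right side is therefore at most
$\alpha A(1+1+\frac52)S+\alpha\sum_jj^{\alpha-1}r_j$, whose first term is at most $S$.
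\end{proof}

\section{Deferred proofs from Section~\ref{sec:counter}}

This appendix uses Proposition~\ref{prop:minimizer}. Its proof, in
Appendix~\ref{app:sinkhorn}, uses nothing from here. Let $\gamma$ be the standard Cauchy
distribution and $\Gamma$ its distribution function, so that
$\Gamma(-y)=1-\Gamma(y)\leq1/(\pi y)$ for $y>0$. For $n\in\Z$, let $I_n:=[n,n+1)$ and
$\gamma_n:=\gamma(I_n)$. These masses are of order $1/(1+n^2)$, so
$\sum_n\gamma_n\ln(1/\gamma_n)<\infty$.

\subsection{Nonuniqueness}

The first step is a version of the examples of \citet{simons} and \citet{puccetti},
smoothed by the block approximation of \citet{cdps}.

\begin{lemma}
\label{lem:anomaly}
Some coupling $P$ of three copies of $\gamma$ has $\KL(P\,|\,\mu)<\infty$,
$\int s^2dP<\infty$, and $\int s\,dP>0$.
\end{lemma}

\begin{proof}
Let $T$ and $W$ be positive random variables with respective densities
\[
\frac2{\pi(1+y^2)}\qquad\text{and}\qquad
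\frac4\pi\Big(\frac1{1+y^2}-\frac1{4+y^2}\Big),
\]
and note that $\E W^2<\infty$. With probability $3/4$, let $x$ be a uniformly random
permutation of $(2T,-T,-T)$; otherwise let $x=(W,W,W)$. A given coordinate equals $-T$,
$2T$, and $W$ with probabilities $1/2$, $1/4$, and $1/4$. The first case gives the Cauchy
density on $y<0$. The second contributes $1/(\pi(4+y^2))$ on $y>0$, and the third supplies
the rest of the Cauchy density. The sum $s$ is either $0$ or $3W$, so it has a positive
mean and a finite second moment.

Now resample each coordinate independently from $\gamma$ conditioned on the interval $I_n$
containing it, and let $P$ be the resulting law. The marginals are unchanged. Each
coordinate changes by the difference of two identically distributed fractional parts, so
$s$ changes by a bounded variable of mean zero. Finally, the density of $P$ on
$I_{n_1}\times I_{n_2}\times I_{n_3}$ is at most
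$1/(\gamma_{n_1}\gamma_{n_2}\gamma_{n_3})$, whence
$\KL(P\,|\,\mu)\leq3\sum_n\gamma_n\ln(1/\gamma_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}, item 1]
Under $\mu$, the variable $s/3$ is standard Cauchy, which gives the tail bound. Let $c$ be
$L|s|$ or $Ls^2$, and let $c_\pm:=c\mp Ls$. These are bounded below, so they are costs up
to an additive constant. By Lemma~\ref{lem:anomaly} and Proposition~\ref{prop:minimizer},
$F_{c_\pm}$ has a unique minimizer $Q_\pm$, which is a solution for $c_\pm$ and hence for
$c$. By uniqueness of minimizers, $Q_+$ is invariant under permutations of the coordinates,
and $Q_-$ is its image under $x\mapsto-x$. Suppose for contradiction that $Q_+=Q_-=:Q$.

The first claim is that $Q$ has integrable potentials for $c$. The function
$\Phi:=\ln q+c$ is a sum of potentials, and is almost everywhere invariant under
permutations and negation. Averaging over these symmetries gives
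$\Phi(x)=\sum_i\varphi(x_i)$ for a single even function $\varphi$. Let
$A_n:=\int_{I_n}e^\varphi d\gamma>0$. On the box $I_n\times(-I_n)\times I_0$, $|s|\leq2$
and thus $c\leq4L$. The box has $Q$-mass at most one, so $e^{-4L}A_n^2A_0\leq1$, and the
$A_n$ are bounded. By Jensen's inequality,
\[
\int\varphi^+d\gamma\leq\sum_n\int_{I_n}\ln(1+e^\varphi)\,d\gamma
\leq\sum_n\gamma_n\ln(1+A_n/\gamma_n)<\infty .
\]
Thus $\Phi^+\in L^1(Q)$. Since $(\ln q)^-\in L^1(Q)$ always holds, the identity
$c+(\ln q)^+=\Phi+(\ln q)^-$ shows that $c$, $\ln q$, and $\Phi$ all lie in $L^1(Q)$. Then
$\varphi^-(x_1)\leq\Phi^-+\varphi^+(x_2)+\varphi^+(x_3)$ gives $\varphi\in L^1(\gamma)$.
Also $s\in L^1(Q)$, and $\int s\,dQ=0$ by symmetry.

It follows that every coupling $P'$ with $F_c(P')<\infty$ has
$F_c(P')=\KL(P'\,|\,Q)+3\int\varphi\,d\gamma$, and therefore
\[
F_{c_+}(P')-F_{c_+}(Q)=\KL(P'\,|\,Q)-L\int s\,dP' .
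\]
Take $P':=(1-\theta)Q+\theta P$, with $P$ from Lemma~\ref{lem:anomaly}. Let
$g(z):=z\ln z-z+1$. By convexity, $g(1+\theta(p/q-1))/\theta$ decreases to zero as
$\theta\downarrow0$, and it is dominated by $g(p/q)\in L^1(Q)$. Hence
$\KL(P'\,|\,Q)=o(\theta)$, and the display equals $o(\theta)-L\theta\int s\,dP$. This is
negative for small $\theta$, contradicting the optimality of $Q_+$.
\end{proof}

From here on, $Q_\pm$ are the solutions for $L|s|$; they minimize the objectives with costs
$c_\pm=L|s|\mp Ls$.

\subsection{Divergence}

\begin{proof}[Proof of Theorem~\ref{thm:counter}, item 2]
For fixed $n$, the iterate $Q_n$ depends continuously, in total variation, on the positive
kernel $e^{-c}\in L^1(\mu)$. Indeed, if densities converge in $L^1$ to a positive limit,
then so do their marginal densities. The updated densities then converge in measure, and
hence in $L^1$ by Scheff\'e's lemma.

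Let $\sigma_j:=(-1)^j$. The construction produces nonnegative costs
\[
c_j(x)=L|s|-\sigma_jLs+\sum_{i=1}^3\chi_j(x_i)
\]
with $\chi_j$ bounded, starting from $\chi_0:=0$. Suppose $c_j$ is given. The bounded terms
add a constant to the objective of every coupling, so $F_{c_j}$ is minimized by
$Q_{\sigma_j}$, where $Q_{\pm1}$ here means $Q_\pm$. By Proposition~\ref{prop:minimizer},
there is $n_j\geq j$ such that the $n_j$th iterate for $c_j$ is at distance less than
$2^{-j}$ from this minimizer. By continuity, for all large $M_j$ the same is true for every
nonnegative cost which agrees with $c_j$ on $[-M_j,M_j]^3$. Fix such an $M_j$, with
$M_j\geq2M_{j-1}$ (where $M_{-1}:=1$) and $LM_j\geq3\|\chi_j\|_\infty$. Writing $[y]_a^b$
for $y$ clipped to $[a,b]$, set
\[
\chi_{j+1}(y):=\chi_j(y)+13L\Big(\big[|y|\big]_{M_j}^{2M_j}-M_j\Big)
-2\sigma_jL\,[y]_{-2M_j}^{2M_j}.
\]
On $[-2M_j,2M_j]^3$, the last term cancels the change from $\sigma_j$ to $\sigma_{j+1}$.
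Thus $c_{j+1}\geq c_j\geq0$ there, and $c_{j+1}=c_j$ on $[-M_j,M_j]^3$. Outside the larger
cube,
\[
\sum_i\chi_{j+1}(x_i)\geq-3\|\chi_j\|_\infty+13LM_j-12LM_j\geq0,
\]
so again $c_{j+1}\geq0$.

The pointwise limit $c:=\lim_jc_j$ is nonnegative and agrees with $c_j$ on $[-M_j,M_j]^3$
for every $j$. Its $n_j$th iterates therefore tend to $Q_+$ along even $j$, and to $Q_-$
along odd $j$.

It remains to bound the tail. The function $\chi_j(y)-\sigma_jLy$ is continuous and
piecewise linear. Its slope is $\pm L$, plus $\pm13L$ on the bands $M_l<|y|<2M_l$ with
$l<j$, and these bands are disjoint. Hence $c$ is $15L$-Lipschitz in the $l^1$ norm, and
$c(0)=0$. It follows that $\mu[c>t]\leq3\gamma[|y|>t/(45L)]\leq90L/t$.
\end{proof}

\subsection{Inconsistency}

\begin{proof}[Proof of Theorem~\ref{thm:counter}, item 3]
By symmetry it suffices to treat a neighborhood $\cU$ of $Q_+$. Note that $c_+=2Ls^-$. For
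any probability measure $P$ on $\R^3$, define
\[
J(P):=2L\int s^-dP+\KL\big(P\,|\,P^{(1)}\otimes P^{(2)}\otimes P^{(3)}\big),
\]
which is weakly lower semicontinuous. There are $\xi>0$ and a weak neighborhood $\cV$ of
$\gamma$ such that $P\in\cU$ whenever the marginals of $P$ lie in $\cV$ and
$J(P)\leq J(Q_+)+\xi$. Otherwise, tightness would give a sequence outside $\cU$ converging
to a coupling of three copies of $\gamma$ with $J\leq J(Q_+)$, and the only such coupling
is $Q_+$.

The empirical marginals lie in $\cV$ with probability tending to one. The empirical problem
is finite, so its unique solution $\widehat Q_m$ minimizes $J$ among couplings of those
marginals. It thus suffices to exhibit, with probability bounded away from zero, one such
coupling with $J\leq J(Q_+)+\xi$.

Let $\widehat\Gamma_i$ be the empirical distribution functions, and let
$T_i:=\widehat\Gamma_i^{-1}\circ\Gamma$ be the monotone maps taking $\gamma$ to
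$\widehat\mu_i$. The candidate is the image $P$ of $Q_+$ under $(T_1,T_2,T_3)$. By data
processing, $\KL(P\,|\,\widehat\mu)\leq\KL(Q_+\,|\,\mu)$.

Fix $\theta>0$ with $60L\sqrt\theta\leq\xi$, and let $b:=\theta m$. Clipping all three
coordinates to $[-b,2b]$ never increases $s^-$: if some coordinate exceeds $2b$, the
clipped sum is nonnegative, and otherwise no coordinate decreases. Consequently
\[
J(P)\leq J(Q_+)+2L\sum_iW_i,\qquad
W_i:=\int\big([y]_{-b}^{2b}-T_i(y)\big)^+d\gamma(y).
\]

Let $E$ be the event that no sample point is below $-b$. Its probability
$(1-\Gamma(-b))^{3m}$ tends to $e^{-3/(\pi\theta)}>0$. Given $E$, the points are
independent, with a distribution function $\Gamma_b$ satisfying $\Gamma_b\leq\Gamma$ and
$1-\Gamma_b\leq2(1-\Gamma)$. In particular $\Gamma_b(z)(1-\Gamma_b(z))\leq1/|z|$. On $E$,
\[
W_i=\int_{-b}^{2b}\gamma\{y:T_i(y)\leq z<y\}\,dz
=\int_{-b}^{2b}(\widehat\Gamma_i-\Gamma)^+dz
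\leq\int_{-b}^{2b}|\widehat\Gamma_i-\Gamma_b|\,dz ,
\]
so $\E[W_i\,|\,E]\leq\int_{-b}^{2b}(m|z|)^{-1/2}dz\leq5\sqrt\theta$. By Markov's
inequality, $\sum_iW_i\leq30\sqrt\theta$ with conditional probability at least $1/2$, and
in that case $J(P)\leq J(Q_+)+\xi$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:bounded}}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Let $\Phi:=\sum_i\varphi_i$. Markov's inequality applied to $e^{\Phi-c}$, and the bound
$\int e^{-c}d\mu\leq1$, respectively give
\[
\mu[\Phi>2t]\leq\mu[c>t]+\mu[\Phi-c>t]\leq\tau(t),
\qquad
Q[\Phi<-t]\leq e^{-t}\leq\tau(t).
\]
Let $r$ be the common quantile from the normalization. The event that some $\varphi_i$
exceeds $r$ has $Q$-probability at most $k(\beta+\delta)\leq1/2$, while $Q[\Phi<-t]<1/2$.
Some point avoids both events, so $kr\geq-t$.

If $\varphi_i>3t$ and $\varphi_l\geq r$ for all $l\neq i$, then $\Phi>2t$. As $\mu$ is a
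product measure,
\[
\mu_i[\varphi_i>3t]\leq\beta^{1-k}\tau(t).
\]
If $\varphi_i<-3kt$, then either $\Phi<-t$ or some other $\varphi_l$ exceeds $3t$. Measuring
these events under $Q$,
\[
\mu_i[\varphi_i<-3kt]\leq\delta+\tau(t)+(k-1)\big(\beta^{1-k}\tau(t)+\delta\big).
\]
The two bounds sum to at most $k\delta+(k+1)\beta^{1-k}\tau(t)$, and $k+1\leq1/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
(Item 1.) Let $S_n$ be scalings with $\err(S_n)\to0$ and normalized potentials
$\varphi_{i,n}$. Fix $\xi\in(0,1/2]$. By Lemma~\ref{lem:bounded}, there is $M$ such that,
for all large $n$, the sets $G_{i,n}:=[|\varphi_{i,n}|\leq M]$ and $G_n:=\prod_iG_{i,n}$
satisfy
\begin{equation}
\label{eq:tight}
S_n(G_n^c)+2\,\err(S_n)\leq\xi^2 .
\end{equation}

Fix $i$, let $\mu_{-i}$ be the product of the other marginals, and define
$(Kg)(x_i):=\int e^{-c}g\,d\mu_{-i}$. The operator $K:L^\infty(\mu_{-i})\to L^1(\mu_i)$ is
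compact. Indeed, its kernel is an $L^1(\mu)$ limit of linear combinations of indicators of
rectangles, so $K$ is a norm limit of finite rank operators. The functions
$g_n:=\prod_{l\neq i}e^{\varphi_{l,n}}\1_{G_{l,n}}$ are uniformly bounded, and
$z\mapsto-\ln z$ clipped to $[-M,M]$ is Lipschitz on $[0,\infty)$. Hence the functions
$\psi_n$, defined as $-\ln Kg_n$ clipped to $[-M,M]$, form a relatively compact set in
$L^1(\mu_i)$.

The restriction of $S_n$ to $G_n$ has $i$th marginal density
$\1_{G_{i,n}}e^{\varphi_{i,n}}Kg_n$. By \eqref{eq:tight}, this is within $\xi^2$ of $1$ in
$L^1(\mu_i)$, and so it is within $\xi$ of $1$ outside a set of measure $\xi$. Outside that
set, $|\varphi_{i,n}|\leq M$ and $|\varphi_{i,n}+\ln Kg_n|\leq2\xi$, whence
$|\varphi_{i,n}-\psi_n|\leq2\xi$.

Since $\xi$ was arbitrary, $\{\varphi_{i,n}\}_n$ is totally bounded in the complete metric
of convergence in measure. Along a subsequence, each $\varphi_{i,n}$ converges almost
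everywhere to a real-valued $\varphi_i$. The densities of $S_n$ then converge almost
everywhere to $q:=\exp(\sum_i\varphi_i-c)$. On $G_n$ they are at most $e^{kM-c}$, so by
dominated convergence,
\[
\int q\,d\mu\geq\lim_n\int\min\Big\{\frac{dS_n}{d\mu},e^{kM-c}\Big\}d\mu\geq1-\xi^2 .
\]
Letting $\xi\downarrow0$ and using Fatou's lemma, $\int q\,d\mu=1$. By Scheff\'e's lemma
the subsequence converges in total variation, and its limit is a scaling with zero error.

(Item 2.) Fix $M>0$, and apply Lemma~\ref{lem:step} with $P$ the restriction of $\mu$ to
$[c\leq M]$, whose defect is $\mu[c>M]$. On this set $\ln(q_N/q_0)\leq q_N+M$, so
\[
\sum_{n=1}^Nh(Q_n,Q_{n-1})^2\leq\int\ln\frac{q_N}{q_0}\,dP+2N\mu[c>M]
\leq1+M+2N\mu[c>M].
\]
Divide by $N$, let $N\to\infty$, and then let $M\to\infty$. The averages of
$h(Q_n,Q_{n-1})^2$ tend to zero, so $\liminf_j\err(Q_{kj})=0$ by \eqref{eq:sweep}. Item 1
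now provides a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\nu:=k\delta+(4k)^k\tau(t)$. If $\nu\geq1/4$, the claim follows from $h^2\leq2$.
Otherwise, Lemma~\ref{lem:bounded} applies to normalized potentials $\varphi_i$ of $Q$ and
$\varphi_i'$ of $Q'$. Let $G_i$ be the set where $|\varphi_i|$ and $|\varphi_i'|$ are both
at most $3kt$, and let $G:=\prod_iG_i$. Then $\mu_i(G_i^c)\leq2\nu$, so $Q(G^c)$ and
$Q'(G^c)$ are each at most $k(2\nu+\delta)\leq3k\nu$.

Define $a:=\sum_i(\varphi_i-\varphi_i')\1_{G_i}$. Each summand depends on one coordinate
and is bounded by $6kt$, so
\[
\Big|\int a\,d(Q-Q')\Big|\leq k\cdot6kt\cdot4\delta\leq6k^3t\nu,
\qquad
\Big|\int_{G^c}a\,d(Q-Q')\Big|\leq6k^2t\cdot6k\nu .
\]
On $G$, $a=\ln(q/q')$, and $(q-q')\ln(q/q')\geq4(\sqrt q-\sqrt{q'})^2$. Off $G$, use
$(\sqrt q-\sqrt{q'})^2\leq q+q'$. Together,
\[
h(Q,Q')^2\leq\tfrac{42}4k^3t\nu+6k\nu\leq12k^3t\nu .\qedhere
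\]
\end{proof}

\section{Deferred proofs from Section~\ref{sec:sinkhorn}}
\label{app:sinkhorn}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Assume $\KL(\bar P\,|\,Q')<\infty$, as otherwise there is nothing to prove. Choose $t_0>0$
so that $b_i:=(\varphi_i-t_0)^+$ satisfies $\mu_i[b_i>t]\leq\kappa/t$ for all $t>0$ and all
$i$. Fix a number of sweeps $N$, and let $P$ be the restriction of $\bar P$ to
$\prod_i[b_i\leq N]$. This is a partial coupling with defect $\epsilon\leq k\kappa/N$.

\emph{The gap.} Write $\ell_n:=\ln(q_n/q')=\sum_ia_{i,n}$, where
\[
a_{i,n}:=-\varphi_i-\frac1k\ln\int e^{-c}d\mu+\sum_{n'\leq n,\ n'\equiv i}u_{n'}.
\]
Since $\int e^{-c}d\mu\leq1$,
\begin{equation}
\label{eq:negative}
a_{i,n}^-\leq t_0+b_i+\sum_{n'\leq n,\ n'\equiv i}u_{n'}^- ,
\end{equation}
which is $P$-integrable. So is $\ell_n^+\leq q_n/\bar p+|\ln(\bar p/q')|$. As
$a_{i,n}^+\leq\ell_n^++\sum_{l\neq i}a_{l,n}^-$, every $a_{i,n}$ lies in $L^1(P)$. In
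particular, the quantities $D_n$ of Lemma~\ref{lem:step} are finite. Define
\[
V_j:=-\int\ell_{kj}\,dP,\qquad U_j:=V_j-2k\epsilon j,\qquad
\Delta_j:=U_{j-1}-U_j=\sum_{n\in\textup{sweep }j}D_n\geq0 .
\]

\emph{The gap is controlled by progress.} Fix $1\leq j\leq N$. By Lemma~\ref{lem:step},
$\epsilon\leq\Delta_j$ and $h(Q_{kj}^{(i)},\mu_i)^2\leq k\Delta_j$. Lemma~\ref{lem:trim}
therefore gives $\widetilde Q\leq Q_{kj}$ and functions $f_i$ with $\|f_i\|_{L^2(P)}$ and
$1-\widetilde Q(\cX)$ at most
\[
\zeta:=4k^{3/2}\sqrt{\Delta_j}.
\]
Since $z\geq1-e^{-z}$ and $\int e^{-\ell_{kj}}d\widetilde Q\leq Q'(\cX)=1$,
\[
-\zeta\leq\int\ell_{kj}\,d\widetilde Q=\sum_i\int a_{i,kj}(1-f_i)\,dP
\leq-V_j+\sum_i\int a_{i,kj}^-f_i\,dP .
\]
Insert \eqref{eq:negative}, and split $b_i=\min\{b_i,j\}+(b_i-j)^+$. The tail bound on
$b_i$ and Lemma~\ref{lem:step} give
\begin{gather*}
\|\min\{b_i,j\}\|_{L^2(P)}^2\leq2\kappa j,\qquad\qquad
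\int(b_i-j)^+dP\leq\kappa\ln(N/j),\\
\sum_{n\leq kj}\|u_n^-\|_{L^2(P)}\leq\sqrt{2k}\sum_{l\leq j}\sqrt{\Delta_l}.
\end{gather*}
Use $f_i\leq1$ on the terms $(b_i-j)^+$, and the Cauchy--Schwarz inequality on the others:
\[
U_j\leq V_j\leq\zeta\Big(1+kt_0+k\sqrt{2\kappa j}
+\sqrt{2k}\sum_{l\leq j}\sqrt{\Delta_l}\Big)+k\kappa\ln(N/j).
\]
Now $\zeta(1+kt_0)\leq j\zeta^2/2+(1+kt_0)^2/(2j)$ and
$\zeta k\sqrt{2\kappa j}\leq j\zeta^2/2+k^2\kappa$. Thus the recursion of
Lemma~\ref{lem:recursion} holds with
\[
A:=16k^3,\qquad r_j:=\frac{(1+kt_0)^2}{2j}+k^2\kappa+k\kappa\ln(N/j).
\]

\emph{Solving the recursion.} Here $\alpha=1/(80k^3)$, and
$U_0\leq k(t_0+1+\kappa\ln N)$ by \eqref{eq:negative}. Comparing sums with integrals,
\[
\alpha\sum_{j\leq N}j^{\alpha-2}\leq1,\qquad
\alpha\sum_{j\leq N}j^{\alpha-1}\leq N^\alpha,\qquad
\alpha\sum_{j\leq N}j^{\alpha-1}\ln(N/j)\leq N^\alpha/\alpha .
\]
Either $U_N<0$ or Lemma~\ref{lem:recursion} applies. In both cases,
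\[
U_N\leq N^{-\alpha}\big(k(t_0+1+\kappa\ln N)+(1+kt_0)^2\big)+k^2\kappa+80k^4\kappa .
\]
As $V_N\leq U_N+2k^2\kappa$ and $3k^2\leq k^4$, it follows that
$V_N\leq81k^4\kappa+o(1)$ as $N\to\infty$.

\emph{Returning to $\bar P$.} Let $kN\leq n<k(N+1)$. Every step has
$\int u_{n'}dP\geq-\epsilon$ by Lemma~\ref{lem:step}, so
$-\int\ell_n\,dP\leq V_N+k\epsilon$. Using $\ln z\geq2-2/\sqrt z$,
\[
h(Q_n,\bar P)^2-2\epsilon=2(1-\epsilon)-2\int\sqrt{\bar pq_n}\,d\mu
\leq\int\ln\frac{\bar p}{q_n}\,dP
\leq\int\ln\frac{\bar p}{q'}\,dP+V_N+k\epsilon .
\]
As $N\to\infty$, $\epsilon\to0$, and the last integral tends to $\KL(\bar P\,|\,Q')$ by
dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sinkhorn}]
By Lemma~\ref{lem:bounded} with $\delta=0$, the normalized potentials of $\bar Q$ satisfy
$\limsup_tt\,\mu_i[\varphi_i>t]\leq3k(4k)^k\khi$. Apply Lemma~\ref{lem:compare} with
$\bar P=Q'=\bar Q$, and let $\kappa$ decrease to this value.
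\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimizer}]
The first part is the standard approximation by finitely many constraints, using the
Pythagorean identity of \citet{csiszar}. Let $v<\infty$ be the infimum of $\KL(P\,|\,Q_0)$
over couplings. For each $i$, take increasingly fine finite partitions of $\cX_i$ which
generate its $\sigma$-algebra. Ignoring null cells, $Q_0$ induces a finite positive table
on the product of the $j$th partitions. Theorem~\ref{thm:existence}, applied to this table,
gives a scaling $S_j$ whose potentials are constant on cells, and whose marginals agree
with the $\mu_i$ on cells. If $P$ also has the latter property, then $\ln(dS_j/dQ_0)$ has
the same integral under $P$ and $S_j$, so
\[
\KL(P\,|\,Q_0)=\KL(P\,|\,S_j)+\KL(S_j\,|\,Q_0).
\]
Taking $P$ to be a coupling shows that $\KL(S_j\,|\,Q_0)\leq v$. Taking $P=S_l$ with
$l\geq j$ shows that these values are nondecreasing and, by Pinsker's inequality, that
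$(S_j)$ is Cauchy in total variation.

The limit $\bar P$ is a coupling. By lower semicontinuity,
$\KL(\bar P\,|\,Q_0)\leq\lim_j\KL(S_j\,|\,Q_0)\leq v$. Thus $\bar P$ is a minimizer, unique
by strict convexity, and $\KL(\bar P\,|\,S_j)\to0$. It is a solution by
Theorem~\ref{thm:existence}. Finally, the potentials of $S_j$ are bounded, so
Lemma~\ref{lem:compare} gives $\limsup_nh(Q_n,\bar P)^2\leq\KL(\bar P\,|\,S_j)$ for every
$j$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:consistency}}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
For every $g\in L^1(\mu)$ and every $i$, both
\begin{equation}
\label{eq:lln}
\E\Big|\int g\,d\widehat\mu-\int g\,d\mu\Big|
\qquad\text{and}\qquad
\E\int\Big|\int g\,d\widehat\mu_{-i}-\int g\,d\mu_{-i}\Big|\,d\widehat\mu_i
\end{equation}
tend to zero. For bounded $g$, two terms of an empirical average are independent unless
they share a sample point, which happens for at most a fraction $k/m$ of the pairs. The
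variance is thus at most $k\|g\|_\infty^2/m$; for the second expression, argue
conditionally on the $i$th coordinate. Both expressions are subadditive in $g$ and at most
$2\|g\|_{L^1(\mu)}$, so the general case follows by truncation.

As in the work of \citet{rigollet_stromme}, evaluate the population potentials on the
sample: let $dS_m:=\bar q\,d\widehat\mu\big/\int\bar q\,d\widehat\mu$. This is a scaling of
the empirical problem. Since $\int\bar q\,d\mu_{-i}=1$ almost everywhere, \eqref{eq:lln}
with $g=\bar q$ shows that its error tends to zero in probability. With $g=f\bar q$, it
shows that $\int f\,dS_m\to\int f\,d\bar Q$ in probability.

Let $\delta_m$ be the larger of the errors of $S_m$ and $\widehat Q_m$. By
Theorem~\ref{thm:stability} for the empirical problem, every $t\geq1$ satisfies
\[
h(\widehat Q_m,S_m)^2\leq
12k^3t\Big(k\delta_m+(4k)^k\big(\widehat\mu[c>t]+e^{-t}\big)\Big).
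\]
For fixed $t$, the right side tends in probability to $12k^3(4k)^k\,t\tau(t)$. Since
$\klo=0$, this is arbitrarily small for a suitable $t$. Hence $\|\widehat Q_m-S_m\|\to0$ in
probability, which completes the proof.
\end{proof}

\end{document}
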